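# Is Every Hodge Star on Cohomology Riemannian?

Claude

*Autonomous unpublished manuscript*

## Abstract

A Riemannian metric on a closed oriented manifold acts on real cohomology through the Hodge star of harmonic forms. We show that in every dimension $n\ge3$ this operator obeys no constraints beyond those of linear algebra: it can be prescribed exactly, in all degrees at once. In particular, the period map of every closed oriented smooth four-manifold is surjective. This map was known to have dense image, and to be surjective when $b^+=1$.

We obtain the same conclusion in all dimensions divisible by four. In dimensions $6,10,14,\dots$, every principally polarized abelian variety of the appropriate dimension is the Jacobian of a metric on the given manifold. The proof chooses closed forms first and then finds the metric by a pointwise optimization, following an idea that Shoji, Suzuki and Kozachkov used for learning rules.

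## 1 Introduction

The Schottky problem asks which period matrices come from Riemann surfaces. In genus at least four, most do not. The same question makes sense for Riemannian metrics on any closed oriented manifold. We answer it in every dimension above two, where it turns out that *all* candidates occur.

The best-known case is dimension four. A metric determines the space of self-dual harmonic two-forms, which is a maximal positive subspace for the intersection form. This assignment is the *period map*. The converse question is whether every maximal positive subspace comes from a metric. Katz [11] used the conjectured surjectivity as a hypothesis in his work on conformal systoles. Scaduto [15] proved that the image is always dense, and that the map is onto when $b^+=1$. To our knowledge, the general case has remained open.

Our starting point is a converse of the same kind from learning theory. Shoji, Suzuki and Kozachkov [17] write a learning rule as natural gradient descent by building the metric from the rule. If $y,w\in\mathbb R^n$ satisfy $y^\top w>0$, then

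$$M=\frac{yy^\top}{y^\top w}+\alpha\Big(I-\frac{ww^\top}{w^\top w}\Big),\qquad \alpha>0, \tag{1}$$

is positive definite and maps $w$ to $y$. They then optimize over the freedom that remains in $M$.

This is also a statement about the Hodge star. Regard $y$ as a one-form and $w$ as an $(n-1)$-form, so that $y^\top w$ is their wedge product. For a metric with matrix $G$, the equation $\star y=w$ reads $Mw=y$ with $M=G/\sqrt{\det G}$. When $n\ne2$, every positive definite $M$ has this form. Thus the sign of the wedge product is the only obstruction at a point.

This suggests a strategy. We represent cohomology classes by closed forms whose wedge products never change sign, and then choose a nearly optimal metric at each point. The construction works in continuous families, and a fixed point argument removes the remaining error.

**Formal Setting.** Let $X$ be a closed, connected, oriented smooth manifold of dimension $n$. Write

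$$H=\bigoplus_{k=0}^n H^k,\qquad H^k=H^k(X;\mathbb R),\qquad b=\dim H,\qquad Q(a,c)=\int_X a\cup c .$$

The form $Q$ pairs complementary degrees and is nondegenerate.

**Definition 1.** A *star operator* is a linear map $J:H\to H$ such that

1. $J(H^k)\subset H^{n-k}$, and $J^2=(-1)^{k(n-k)}$ on $H^k$;
2. $\langle a,c\rangle_J:=Q(a,Jc)$ is symmetric and positive definite.

The set of star operators is denoted by $\mathcal J$.

The Hodge star of a metric $g$ preserves harmonic forms, so it defines a star operator $\Pi(g)$. By the Hodge theorem, for $a\in H^k$,

$$\|a\|_{\Pi(g)}^2=\min_{\omega\in a}\int_X|\omega|_g^2\,\mathrm{vol}_g . \tag{2}$$

We call a family of smooth metrics $g_s$ *continuous* if $g_s(x)$ is jointly continuous in $(x,s)$. Uniformly close metrics have $L^2$ norms whose ratio is uniformly close to one. Hence (2) shows that $\Pi(g_s)$ is continuous in $s$.

**The Data in a Star Operator.** For $2k\neq n$, any inner product on $H^k$ determines $J$ on $H^k$ by condition 2, and then on $H^{n-k}$ by condition 1. The resulting form on $H^{n-k}$ is also an inner product, because

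$$Q(Ja,J^2c)=Q(c,Ja)\qquad(a,c\in H^k). \tag{3}$$

A star operator therefore consists of the following independent choices:

- an inner product on $H^k$ for each $k<n/2$;
- if $n\equiv0 \pmod 4$, a maximal $Q$-positive subspace of $H^{n/2}$, namely the $+1$ eigenspace of $J$;
- if $n\equiv2\pmod 4$, a complex structure on $H^{n/2}$ compatible with the symplectic form $Q$.

**A Loss Function for Star Operators.** Formula (2) gives upper bounds on norms from any choice of closed forms. The next lemma shows that upper bounds are enough. For $J,J'\in\mathcal J$ and a $J$-orthonormal basis $e_1,\dots,e_b$ of $H$, define

$$\mathcal L(J,J')=\sum_{i=1}^b\|e_i\|_{J'}^2-b .$$

**Lemma 1.** Fix $J\in\mathcal J$. Let $\mathcal S_J$ be the vector space of degree-preserving maps $S:H\to H$ that are self-adjoint for $\langle\cdot,\cdot\rangle_J$ and anticommute with $J$.

(a) The map $S\mapsto Je^S$ is a homeomorphism from $\mathcal S_J$ onto $\mathcal J$.

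(b) For $S\in\mathcal S_J$ we have $\mathcal L(J,Je^S)\ge\frac12\operatorname{tr}S^2$.

(c) Each $J'\in\mathcal J$ has an orthonormal basis of homogeneous classes $e_i(J')$, depending continuously on $J'$, such that

$$\sum_{i,j}\big|Q\big(e_i(J'),e_j(J')\big)\big|=b. \tag{4}$$

*Proof.* (a) Write $J'=JP$ with $P$ degree-preserving. Then $Q(a,J'c)=\langle a,Pc\rangle_J$. So condition 2 for $J'$ says that $P=e^S$ with $S$ self-adjoint. Condition 1 says that $PJP=J$. This is equivalent to $J^{-1}PJ=P^{-1}$, and hence to $J^{-1}SJ=-S$.

(b) Since $S$ is conjugate to $-S$,

$$\mathcal L(J,Je^S)=\operatorname{tr}e^S-b=\operatorname{tr}\cosh S-b\ge\tfrac12\operatorname{tr}S^2 .$$

(c) Identity (3) holds in every degree, and says that $J$ is an isometry of its own inner product. We choose an orthonormal basis as follows. For $k<n/2$, take an orthonormal basis of $H^k$ together with its image under $J$. In the middle degree, take an eigenbasis if $J^2=1$, and a basis of pairs $e,Je$ if $J^2=-1$. Then $Je_i=\pm e_{\sigma(i)}$ for a permutation $\sigma$.

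For $J'=Je^S$, put $e_i(J')=e^{-S/2}e_i$. This basis is $J'$-orthonormal, and

$$J'e_i(J')=Je^{S/2}e_i=e^{-S/2}Je_i=\pm e_{\sigma(i)}(J').$$

The matrix of $Q$ in this basis is therefore a signed permutation matrix, which gives (4). ∎

## 2 Main Results

**Theorem 1.** Let $X$ be a closed, connected, oriented smooth manifold of dimension $n\ge3$. For every star operator $J$ there is a smooth Riemannian metric $g$ on $X$ with $\Pi(g)=J$.

We will deduce this from an approximate statement for families.

**Theorem 2.** Let $X$ be as above, let $K\subset\mathcal J$ be compact, and let $\varepsilon>0$. There is a continuous family of smooth metrics $(g_J)_{J\in K}$ such that $\mathcal L(J,\Pi(g_J))<\varepsilon$ for all $J\in K$.

### 2.1 Building the Metric from the Forms

For a list $\omega=(\omega_1,\dots,\omega_b)$ of homogeneous forms, define the energy density

$$\mathcal E_g(\omega)=\sum_i|\omega_i|_g^2\,\mathrm{vol}_g .$$

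We order $n$-forms using the orientation. For an $n$-form $\zeta$, the symbol $|\zeta|$ without a subscript denotes, at each point, whichever of $\pm\zeta$ is nonnegative.

Suppose that $\theta^1,\dots,\theta^n$ is a coframe at a point and $g=\sum_j e^{2\lambda_j}(\theta^j)^2$. The monomials $\theta^I$ are then orthogonal, and

$$|\theta^I|_g^2\,\mathrm{vol}_g=\exp\Big(\sum_{j\notin I}\lambda_j-\sum_{j\in I}\lambda_j\Big)\,|\theta^1\wedge\dots\wedge\theta^n| . \tag{5}$$

**Optimizing at a Point.** Let $0\le p\le n/2$. Split a coframe as $dx^1,\dots,dx^p,dy^1,\dots,dy^{n-p}$. Write $dx$ and $dy$ for the wedge products of the two groups, with $dx=1$ if $p=0$.

**Lemma 2.** Consider a list $\omega$ at one point, and take infima over inner products $g$ on the tangent space.

(a) If every nonzero $\omega_i$ has degree less than $n/2$, then $\inf_g\mathcal E_g(\omega)=0$.

(b) Suppose that every $\omega_i$ of degree at least $p$ has the form $u_i\,dx+v_i\,dy$. Let $|u|$ and $|v|$ be the Euclidean norms of the coefficient vectors. Then

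$$\inf_g\mathcal E_g(\omega)\le2\,|u|\,|v|\;|dx\wedge dy| .$$

*Proof.* (a) Replacing $g$ by $s^2g$ multiplies the energy density of a $k$-form by $s^{n-2k}$. Let $s\to0$.

(b) Fix $\lambda>0$. For $0<s\le1$, consider

$$g=s^2\sum_j(dx^j)^2+r^2\sum_j(dy^j)^2,\qquad r^{n-p}=\lambda s^p .$$

We measure densities in units of $|dx\wedge dy|$. By (5), the forms of degree at least $p$ contribute $\lambda|u|^2+\lambda^{-1}|v|^2$.

Since $p\le n-p$, we have $r\ge\lambda^{1/(n-p)}s$. The volume density is $\lambda s^{2p}$. A monomial of degree $k<p$ therefore contributes at most $C_\lambda s^{2(p-k)}$. Let $s\to0$, and then take the infimum over $\lambda$. ∎

**From Points to Families.** The metrics in Lemma 2 degenerate in different ways at different points. They can still be joined, because the energy is convex along suitable paths.

**Lemma 3.** Let $K$ be a compact metric space. For $s\in K$, let $\omega^s$ be a list of forms on $X$ and let $\rho_s$ be an $n$-form, both jointly continuous in $(x,s)$. Suppose that for each $(x,s)$ some inner product $g$ on $T_xX$ satisfies $\mathcal E_g(\omega^s(x))<\rho_s(x)$. Then there is a continuous family of smooth metrics $g_s$ with $\mathcal E_{g_s}(\omega^s)<\rho_s$ everywhere.

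*Proof.* For inner products $g$ and $h=g(T\cdot,\cdot)$, put

$$g\,\#_t\,h=g(T^t\cdot,\cdot),\qquad 0\le t\le1 .$$

This is smooth in $(g,h,t)$ and joins $g$ to $h$. Apply (5) in a coframe that diagonalizes both. The energy along this path is a nonnegative combination of exponentials in $t$, so it is convex. Call an inner product *good* at $(x,s)$ if it satisfies the required strict inequality there. If $g$ and $h$ are good, then so is $g\,\#_t\,h$.

Goodness is an open condition. By compactness, there are smooth metrics $g_1,\dots,g_N$ on $X$ and functions $\chi_j:X\times K\to[0,1]$ such that

- $g_j$ is good wherever $\chi_j>0$;
- the sets $\{\chi_j=1\}$ cover $X\times K$;
- each $\chi_j$ is a smooth function of $x$ times a continuous function of $s$.

Start from any smooth metric $h_0$, and set $h_j=h_{j-1}\,\#_{\chi_j}\,g_j$. At a given $(x,s)$, some $\chi_j$ equals one, and then $h_j=g_j$ is good. Each later step either changes nothing or interpolates between two good inner products. Hence $h_N$ is the required family. ∎

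### 2.2 Closed Forms Without Cancellation

We now choose forms to which Lemma 2 applies at every point. By convention, $|\eta\wedge\eta'|=0$ when the degrees of $\eta$ and $\eta'$ do not add up to $n$.

**Proposition 1.** Let $n\ge3$, and let $c_1,\dots,c_m$ be nonzero homogeneous rational cohomology classes. They have smooth closed representatives $\eta_1,\dots,\eta_m$ with the following properties.

(a) For all $\alpha,\beta$, including $\alpha=\beta$,

$$\int_X|\eta_\alpha\wedge\eta_\beta|=|Q(c_\alpha,c_\beta)| .$$

(b) Partition the indices into sets $G_i$, each containing classes of a single degree. For real numbers $t_\alpha$, put $\omega_i=\sum_{\alpha\in G_i}t_\alpha\eta_\alpha$. Then at every point of $X$,

$$\inf_g\mathcal E_g(\omega)\le\sum_{\alpha,\beta}|t_\alpha t_\beta|\,|\eta_\alpha\wedge\eta_\beta| . \tag{6}$$

*Proof.* **Forms of degree at least $n/2$.** Apply Proposition 2 of Appendix A to the Poincaré duals of these classes. It represents each dual, up to a rational factor, by an immersion $f_\alpha:A_\alpha\to X$ with trivial normal bundle. Here $A_\alpha$ is closed, connected and oriented, of dimension $p_\alpha=n-\deg c_\alpha\le n/2$.

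The only multiple points are finitely many transverse crossings of two sheets of dimension $n/2$. All crossings of a given pair $A_\alpha,A_\beta$ have the same sign. Self-crossings occur only when $n/2$ is even.

Using the normal framings, extend $f_\alpha$ to an orientation-preserving local diffeomorphism

$$F_\alpha:A_\alpha\times D^{\,n-p_\alpha}_{2r}\to X ,$$

where $D_{2r}$ is the open disc of radius $2r$. For small $r$, these maps are injective and have disjoint images, except that two sheets overlap near each crossing. By transversality, the disc coordinates of those two sheets together form a chart there.

Let $\phi\ge0$ be a smooth function of integral one, compactly supported in $D_r$. Push the closed form $\phi(y)\,dy$ forward by $F_\alpha$, summing over preimages. For every closed $p_\alpha$-form $\zeta$ on $X$, Fubini's theorem and homotopy invariance give

$$\int_X\zeta\wedge(F_\alpha)_*(\phi\,dy)=\int_{A_\alpha}f_\alpha^*\zeta .$$

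So a constant multiple of $(F_\alpha)_*(\phi\,dy)$ represents $c_\alpha$. This multiple is $\eta_\alpha$.

**Forms of degree $k<n/2$.** Fix a volume form $\nu_\beta$ on each $A_\beta$, and start from any closed representative of $c_\alpha$. Consider the tubes $F_\beta(A_\beta\times D_{2r})$ with $p_\beta\le k$. They are embedded and pairwise disjoint, and each retracts onto the connected manifold $A_\beta$.

On such a tube, the representative is exact if $p_\beta<k$. If $p_\beta=k$, it is a constant multiple of the pullback of $\nu_\beta$, plus an exact form. In both cases, write the exact part as $d\zeta$. Subtract $d(\chi\zeta)$, where $\chi$ is compactly supported in the tube and equals one on the inner tube $F_\beta(A_\beta\times D_r)$. For $k=0$ no correction is needed.

The resulting form $\eta_\alpha$ vanishes on the inner tube when $p_\beta<k$. It is a constant multiple of the pullback of $\nu_\beta$ there when $p_\beta=k$.

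**Proof of (a).** It suffices to show that each top-degree product has one sign. If $\deg c_\alpha=p_\beta<n/2$, then $\eta_\alpha\wedge\eta_\beta$ is a constant multiple of $\nu_\beta\wedge\phi\,dy$.

If both degrees equal $n/2$, the product is supported near the crossings of $A_\alpha$ with $A_\beta$. Near each crossing it equals $\phi(x)\phi(y)\,dx\wedge dy$ times a constant depending only on $\alpha,\beta$. Here $x$ and $y$ are the disc coordinates of the two sheets. The sign of $dx\wedge dy$ is determined by the sign of the crossing, so it is the same at all of them.

**Proof of (b).** Fix a point. If all $\eta_\alpha$ of degree at least $n/2$ vanish there, apply Lemma 2(a). Otherwise one of two cases occurs.

- *The point lies in an inner tube with $p:=p_\beta<n/2$.* Use coordinates $x$ on $A_\beta$ and $y$ on the disc. The forms of degree $p$ are multiples of $dx$, and $\eta_\beta$ is a multiple of $dy$. All other forms of degree greater than $p$ vanish.
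- *The point lies in one or two thickened sheets of dimension $p:=n/2$.* All forms of degree greater than $p$ vanish. Let $y$ be the disc coordinate of one sheet. Let $x$ be the disc coordinate of the other sheet if there is one, and any complementary coordinates if not.

In both cases, every form of degree at least $p$ can be written at the point as

$$\eta_\alpha=U_\alpha\,dx+V_\alpha\,dy ,$$

and at most one $V_\alpha$ is nonzero. The top-degree part of $\eta_\alpha\wedge\eta_\beta$ is

$$\big(U_\alpha V_\beta+(-1)^{p(n-p)}V_\alpha U_\beta\big)\,dx\wedge dy .$$

Both summands can be nonzero only if $\alpha=\beta$ and the point is near a self-crossing. Then $p$ is even, and the summands are equal. So in all cases

$$|\eta_\alpha\wedge\eta_\beta|=\big(|U_\alpha V_\beta|+|V_\alpha U_\beta|\big)\,|dx\wedge dy| .$$

The coefficient vectors of the list $\omega$ satisfy $|u|\le\sum_\alpha|t_\alpha U_\alpha|$ and $|v|\le\sum_\beta|t_\beta V_\beta|$. Lemma 2(b) now gives (6). ∎

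### 2.3 Realizing a Star Operator

**Approximate Realization.** After integration, the right side of (6) depends only on the weights and the intersection numbers. We can therefore mix many rational approximations of a basis at almost no cost.

*Proof of Theorem 2.* Take the bases $e_i(J)$ of Lemma 1(c), and fix a norm on $H$. Let $\delta>0$ be small. Below, $C$ denotes constants independent of $\delta$ and of $J\in K$.

Choose a finite open cover $\{O_\mu\}$ of $K$ and nonzero rational classes $c_{\mu i}$, of the same degree as $e_i$, such that

$$|c_{\mu i}-e_i(J)|<\delta\qquad\text{for }J\in O_\mu .$$

Let $\{t_\mu\}$ be a subordinate partition of unity. Apply Proposition 1 once, to the whole collection $\{c_{\mu i}\}$, and define

$$\omega_i^J=\sum_\mu t_\mu(J)\,\eta_{\mu i}.$$

The class $a_i(J)=[\omega_i^J]$ lies within $\delta$ of $e_i(J)$.

Fix a positive $n$-form $\rho_0$ of integral one, and put

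$$\rho_J=\delta\rho_0+\sum_{\mu,\mu'}t_\mu(J)\,t_{\mu'}(J)\sum_{i,j}|\eta_{\mu i}\wedge\eta_{\mu' j}| .$$

By (6), $\inf_g\mathcal E_g(\omega^J)<\rho_J$ at every point. Lemma 3 gives a continuous family of smooth metrics with $\mathcal E_{g_J}(\omega^J)<\rho_J$.

Whenever $t_\mu(J)t_{\mu'}(J)\ne0$, we have

$$|Q(c_{\mu i},c_{\mu' j})|\le|Q(e_i(J),e_j(J))|+C\delta .$$

The weights $t_\mu t_{\mu'}$ sum to one. Thus (2), Proposition 1(a) and (4) give

$$\sum_i\|a_i(J)\|_{\Pi(g_J)}^2\le\int_X\rho_J\le b+C\delta . \tag{7}$$

It remains to replace $a_i(J)$ by $e_i(J)$. Write $e_i-a_i=\sum_jr_{ij}e_j$, where $|r_{ij}|\le C\delta$. Put

$$N=\Big(\sum_i\|e_i(J)\|^2_{\Pi(g_J)}\Big)^{1/2}.$$

The triangle inequality and (7) give $N\le(b+C\delta)^{1/2}+C\delta N$. For small $\delta$, it follows that

$$\mathcal L(J,\Pi(g_J))=N^2-b\le C\delta<\varepsilon . \qquad ∎$$

**Exact Realization.** A continuous map of a ball that is close enough to the identity must hit the center. This removes the error in Theorem 2.

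*Proof of Theorem 1.* Fix the target $J_0$. Let $B$ be the closed unit ball of $\mathcal S_{J_0}$, and write $J_S=J_0e^S$. Apply Theorem 2 to $K=\{J_S:S\in B\}$, and call the resulting metrics $g_S$. By Lemma 1(a), there is a continuous map $\Psi:B\to\mathcal S_{J_0}$ with

$$\Pi(g_S)=J_0e^{\Psi(S)} .$$

Now apply Lemma 1 with base point $J_S$. It gives $\Pi(g_S)=J_Se^{R}$, where $R$ is self-adjoint for $J_S$ and $\operatorname{tr}R^2\le2\varepsilon$. Since $K$ is compact, $\Pi(g_S)$ tends to $J_S$ uniformly in $S$ as $\varepsilon\to0$. We may therefore fix $\varepsilon$ so small that $|\Psi(S)-S|\le1$ on $B$.

The continuous map $S\mapsto S-\Psi(S)$ then sends $B$ into itself. By Brouwer's theorem it has a fixed point $S_*$. At that point $\Psi(S_*)=0$, so $\Pi(g_{S_*})=J_0$. ∎

## 3 Applications

Throughout this section, $X$ is as in Theorem 1. The data in a star operator are independent, so we can prescribe some of them and choose the rest arbitrarily.

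**The Period Map.** Prescribing the middle degree settles the question from the introduction.

**Corollary 1.** Let $n=4\ell$. Every maximal positive subspace of $H^{2\ell}(X;\mathbb R)$ is the space of classes of self-dual harmonic forms of some smooth metric. In particular, the period map of every closed, connected, oriented smooth four-manifold is surjective.

There is no hypothesis on $b^\pm$, the fundamental group or the smooth structure. Every positive vector lies in a maximal positive subspace. Hence a nonzero real class $a\in H^{2\ell}$ has a self-dual harmonic representative for some metric exactly when $Q(a,a)>0$.

**The Schottky Problem Above Dimension Two.** Let $n=4\ell+2$. Consider the quotient of $H^{2\ell+1}(X;\mathbb R)$ by its integral lattice. The operator $\Pi(g)$ makes this a complex torus, and $Q$ gives it a principal polarization. This is Lazzeri's Jacobian [14]. For surfaces it is the classical Jacobian.

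**Corollary 2.** Let $n=4\ell+2\ge6$. Every principally polarized complex abelian variety of dimension $\frac12b_{2\ell+1}(X)$ is the Jacobian of a smooth metric on $X$.

*Proof.* All unimodular alternating forms of a given rank over $\mathbb Z$ are isomorphic. Each such variety therefore comes from a $Q$-compatible complex structure on $H^{2\ell+1}$. Apply Theorem 1. ∎

**Hodge Dual Pairs.** The pointwise criterion behind (1) also holds for cohomology classes.

**Corollary 3.** Let $2k\ne n$, and let $a\in H^k$ and $c\in H^{n-k}$ be nonzero. There is a metric whose Hodge star takes the harmonic representative of $a$ to that of $c$ if and only if $\int_Xa\cup c>0$.

*Proof.* If $\Pi(g)a=c$, then $Q(a,c)=\|a\|^2_{\Pi(g)}>0$. Conversely, choose a basis of $H^k$ and apply (1) with $w=a$ and $y=Q(\cdot,c)$. This gives an inner product on $H^k$ with $\langle\cdot,a\rangle=Q(\cdot,c)$. Any star operator extending it satisfies $Ja=c$, and Theorem 1 realizes that operator. ∎

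## 4 Discussion

**Contributions and Related Work.** The period map of a four-manifold is a standard tool in gauge theory [6, §4.3]. Gay and Kirby [7] constructed self-dual harmonic representatives, for suitable metrics, of integral classes of positive square. The closest earlier result is Scaduto's [15]. He proves density in general and surjectivity for $b^+=1$, with analogues in dimensions divisible by four, by stretching metrics along hypersurfaces.

Theorem 1 removes the restriction on $b^+$. It also covers all other dimensions $n\geq 3$, and it prescribes the volume and the $L^2$ inner products in all degrees with a single metric. The step that leads beyond density is Proposition 1. It allows cycles to cross, and bounds the cost of their crossings by their intersection numbers. We can then interpolate between rational approximations over a parameter space of any dimension.

Several ingredients come from elsewhere:

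- We took from [17] the plan of building a metric from a positive pairing and then optimizing it. The existence of such metrics for dynamical systems goes back to [2, 13].
- Calabi [4] chose closed forms first and the metric afterwards in his work on harmonic one-forms.
- Strongly anisotropic metrics near submanifolds are familiar from systolic freedom [1].
- The convexity in Lemma 3 is that of Kempf and Ness [12].
- Passing from an approximating family to an exact solution is the method Colin de Verdière [5] used to prescribe eigenvalues.
- The tubing operation in Appendix A is classical.

**Limitations & Future Work.** The hypothesis $n\ge3$ cannot be weakened to include surfaces. In genus $\gamma\ge4$, Jacobians depend on $3\gamma-3$ complex parameters, while the candidates depend on $\gamma(\gamma+1)/2$. The proof fails there because an arc on a curve cannot be moved off the crossings.

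We obtain no bounds on curvature or diameter, and no information about special classes such as Kähler or Einstein metrics. Theorem 2 gives approximate sections of $\Pi$ over compact sets. We do not know whether $\Pi$ has an exact continuous section, or whether its fibers are connected.

## Appendix A. Cycles Whose Crossings Have One Sign

We use general position and the following three published results.

**(T1) Serre and Thom [16; 18, Ch. II].** Let $Y$ be a closed oriented manifold of dimension $d$. Suppose that $k$ is odd or $2k>d$. Every class in $H^k(Y;\mathbb Z)$ has a nonzero multiple that is pulled back from the generator of $H^k(S^k;\mathbb Z)$. Taking a regular fiber, every class in $H_{d-k}(Y;\mathbb Z)$ has a nonzero multiple represented by a closed oriented embedded submanifold with trivial normal bundle.

**(T2) Stability [10].** Two stably isomorphic real vector bundles of the same rank over a finite complex are isomorphic if their rank exceeds its dimension.

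**(T3) Hirsch [9].** Suppose that $\dim A<\dim X$. Every fiberwise injective bundle map $TA\to TX$ is homotopic, through such maps, to the differential of an immersion.

For general position and tubular neighborhoods we refer to [8], and for Poincaré duality in de Rham cohomology to [3].

**Tubing.** Let $f:A\to X$ be an immersion of a closed oriented $p$-manifold, where $1\le p\le n-2$. A *handle* is an embedded copy of $[0,1]\times D^p$ in $X$ whose two end discs are the images of disjoint discs in $A$. We require both end discs to carry the boundary orientation for one orientation of the handle.

*Tubing* replaces the end discs by $[0,1]\times S^{p-1}$ and rounds the corners. The result is an oriented immersed manifold. It represents the same homology class, since the two cycles differ by the boundary of the handle.

**Lemma 4.** Tubing preserves triviality of the normal bundle.

*Proof.* The new normal bundle is oriented. This settles the case $p=1$, so let $p\ge2$.

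Frame the normal bundle of the handle, which is possible because the handle is contractible. Adding the radial vector of $D^p$ gives a normal framing of the tube. We may take this framing and the given framing of $A$ to be positively oriented.

Across a rounded corner, the radial vector turns into $\pm\partial_t$, where $t$ is the coordinate on $[0,1]$. The frame formed by $\pm\partial_t$ and the normal framing of the handle extends over the removed end disc. So does the given framing of $A$. Each of the two transition maps $S^{p-1}\to GL^+(n-p)$ therefore extends over $D^p$. As $GL^+(n-p)$ is connected, both are homotopic to the constant identity map, and the framings can be joined. ∎

**Proposition 2.** Let $n\ge3$, and let $z_1,\dots,z_m$ be nonzero rational homology classes of dimensions $p_\alpha\le n/2$. There are closed, connected, oriented manifolds $A_\alpha$ and immersions $f_\alpha:A_\alpha\to X$ with trivial normal bundles such that:

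1. $z_\alpha$ is a rational multiple of $(f_\alpha)_*[A_\alpha]$;
2. the map $\bigsqcup_\alpha f_\alpha$ is injective except for finitely many transverse double points, each between two sheets of dimension $n/2$;
3. $f_\alpha$ is an embedding unless $p_\alpha=n/2$ is even;
4. for each pair $\alpha,\beta$, including $\alpha=\beta$, all crossings of $A_\alpha$ with $A_\beta$ have the same sign.

*Proof.* **Step 1: trivial normal bundles.** Consider one class $z$, of dimension $p$. If $p=0$, take a point. Otherwise apply (T1) with $Y=X$ and $k=n-p$. This gives an embedded representative of a multiple of $z$ with trivial normal bundle, unless $n=2p$ and $p$ is even.

In that remaining case, apply (T1) to $Y=X\times S^1$ and the class $z\times[\mathrm{pt}]$, whose codimension $p+1$ is odd. We obtain a submanifold $A\subset X\times S^1$. Its projection $f:A\to X$ represents a nonzero multiple of $z$, and

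$$TA\oplus\mathbb R^{p+1}\cong f^*TX\oplus\mathbb R .$$

Since $2p>p$, (T2) gives $TA\oplus\mathbb R^p\cong f^*TX$. Apply (T3) to the resulting inclusion of $TA$ in $f^*TX$. It gives an immersion homotopic to $f$ with trivial normal bundle.

**Step 2: general position.** Perturb all these immersions slightly. Normal bundles are unchanged, and embeddings remain embeddings. Sheets whose dimensions add up to less than $n$ become disjoint. Sheets of dimension $n/2$ meet transversely in finitely many points, and there are no triple points. Properties 1–3 now hold.

**Step 3: connectedness.** Suppose that $A_\alpha$ is disconnected, so that $p=p_\alpha\ge1$. Since $n\ge3$, all the images have codimension at least two. We can therefore join two components of $A_\alpha$ by an embedded arc in $X$ that leaves them normally and whose interior misses every image.

The Grassmannian of oriented $p$-planes in $\mathbb R^{n-1}$ is connected, because $p<n-1$. So the arc can be thickened to a thin handle with the required orientations at its ends. Tubing along it lowers the number of components and creates no crossing. By Lemma 4 the normal bundle stays trivial. Repeat until every $A_\alpha$ is connected.

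**Step 4: removing opposite crossings.** Crossings exist only if $n=2p$, and then $p\ge2$. Suppose that two crossings of $A_\alpha$ with $A_\beta$ have opposite signs. At each of them there is an $\alpha$-sheet and a $\beta$-sheet. If $\alpha=\beta$, assign these labels arbitrarily. The sign does not depend on that choice, because $p$ is then even.

Join the two points on the $\beta$-sheets by an embedded arc in $A_\beta$ that avoids all other preimages of crossings. This is possible because $A_\beta$ is connected and has dimension at least two.

Choose a tubular neighborhood of $A_\beta$ along the arc whose fibers over the endpoints lie in the $\alpha$-sheets. The normal disc bundle over the arc is a copy of $[0,1]\times D^p$. The crossings have opposite signs, so its end discs satisfy the orientation condition. It is therefore a handle for $A_\alpha$.

For a small radius, the tube $[0,1]\times S^{p-1}$ meets the existing images only along its two boundary spheres. Tubing $A_\alpha$ along this handle thus removes the two crossings and creates none. It preserves the homology class and, by Lemma 4, the triviality of the normal bundle. It preserves connectedness because $p\ge2$.

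Each such operation lowers the total number of crossings by two. After finitely many operations, property 4 holds. ∎
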